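# The Optimal Error for Differentially-Private Counting of Convex Spatial Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Location services often describe a user by a region, such as a neighbourhood of frequent visits. Fanaeepour and Rubinstein showed how to release the Euler histogram of such data under $\epsilon$-differential privacy. For convex regions of diameter at most $k$ cells on an $n\times n$ grid, their maximum error is $O(k^2\log(n/\delta)/\epsilon)$ with probability $1-\delta$. We prove that, for sufficiently many users, the optimal error is

$$\Theta\left(\frac{k^{3/4}+\log(n/\delta)}{\epsilon}\right).$$

The upper bound is attained in polynomial time, by non-negative integer counts that obey the same consistency constraints as theirs. The lower bound holds for every $\epsilon$-differentially private mechanism, and the two bounds differ by an absolute constant. We also answer all rectangular range queries, whatever their size, at an additive polylogarithmic cost in error.

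**Keywords:** Differential Privacy · Euler Histograms · Spatial Regions · Lower Bounds

## 1 Introduction

A planner choosing the site of a new facility may want to know how many people habitually move through it. When each person is represented by a planar body, this is a range query: count the bodies that meet a given region. The bodies are sensitive, so the counts should be released with differential privacy [11].

Fanaeepour and Rubinstein [13] introduced the non-interactive form of this problem. They perturb an Euler histogram, which stores a count for every face, edge and vertex of a grid, and then restore consistency and integrality. Suppose the grid has $n\times n$ cells of side $d$, the bodies are convex with diameter at most $B$, and $k=\lceil B/d\rceil$. Their main result is that, with probability $1-\delta$, every count has error at most

$$\frac{9k(k+1)}{\epsilon}\log\frac{(2n-1)^2}{\delta}+\frac12. \tag{1}$$

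The factor of order $k^2$ is the number of counts that one body can change.

Our goal is to find how much of this error is necessary. A convex body cannot change $k^2$ counts in an arbitrary pattern. To within one cell, its boundary is a polygon with about $k^{1/2}$ sides. Moving a typical side by one cell changes about $k^{1/2}$ counts, which is a vector of Euclidean length $k^{1/4}$. The product $k^{1/2}\cdot k^{1/4}$ turns out to be the true cost of privacy.

For the upper bound, we start with bounded noise on Haar coefficients. A chaining argument shows that, on average, no convex body shifts this noise much. We then spread the noise distribution so that the average guarantee becomes pure differential privacy. For the lower bound, we construct polygons whose sides can be moved independently and apply a volume argument.

**Contributions.**

- We reduce the error (1) to $O((k^{3/4}+\log(n/\delta))/\epsilon)$, keeping pure privacy, polynomial time, integrality and the constraints of [13] (Theorem 1).
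- We answer all rectangular queries with error $O((k^{3/4}+\log^{5/2}n\,\log(n/\delta))/\epsilon)$ (Theorem 2). Summing (1) over a large rectangle gives only $O(n^2k^2\log(n/\delta)/\epsilon)$.
- We prove that the first bound is optimal in $k$, $n$, $\epsilon$ and $\delta$ simultaneously (Theorem 3).

## 2 Related Work

Euler histograms are due to Beigel and Tanin [2]. Private spatial counting after [13] has addressed parameter tuning [14], trajectories [16] and events in planar graphs [17]. We know of no later improvement of (1), and of no lower bound that grows with $k$. Muthukrishnan and Nikolov [22] study the reverse situation, with points as records and halfspaces as queries, under approximate privacy.

Several general techniques apply to our problem. Perturbing Haar coefficients is due to Xiao et al. [27]. With Laplace noise this gives error $k/\epsilon$ up to logarithms, by the $L_1$ estimate in the proof of Lemma 3. The $K$-norm mechanism of Hardt and Talwar [19] and its refinements [3, 24] are optimal up to polylogarithmic factors for linear queries, but these results do not evaluate the optimum for a given workload. Our lower bound uses the packing and volume method of [19].

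The closest general upper bound is Nikolov's [23], recently recovered by Chen et al. [8]. It controls root mean squared error by the Gaussian width of the sensitivity polytope. For raw histogram counts that width is $\Omega(k)$. We borrow the principle that width governs error, but apply it one scale at a time and in the maximum norm. The recent square-root rate for general workloads [15] grows with the number of users, whereas our bounds do not.

Chaining was used for private query release by Błasiok et al. [4]. Dagan and Kur [9] used bounded noise to remove logarithms from the maximum error under approximate privacy.

**Table 1.** Maximum error of a private Euler histogram.

| Approach | Error multiplied by $\epsilon$ |
|---|---|
| Laplace noise on counts [13] | $O(k^2\log(n/\delta))$ |
| Laplace noise on Haar coefficients, adapted from [27] | $k\cdot\mathrm{polylog}(n/\delta)$ |
| This work, upper and lower bounds | $\Theta(k^{3/4}+\log(n/\delta))$ |

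## 3 Preliminaries

The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural unless marked.

### 3.1 Euler Histograms

Scale the grid so that $d=1$ and the area is $[0,n]^2$. Let $(P_i)_{i\in\mathcal H}$ list its closed faces, closed interior edges and interior vertices. A database $\mathcal X$ consists of $N$ bodies. Its *Euler histogram* $\mathbf H$ records the number $H_i$ of bodies meeting each $P_i$.

The Euler characteristic is linear [20]. That is, for compact convex sets $X_i$,

$$\sum_i c_i\mathbf 1_{X_i}=0\quad\Longrightarrow\quad\sum_i c_i\,[X_i\ne\emptyset]=0. \tag{2}$$

Hence the number of convex bodies meeting a rectangle of cells is $F-E+V$, where $F,E,V$ sum the counts of its faces, interior edges and interior vertices.

### 3.2 Differential Privacy

**Definition 1.** A mechanism $\mathcal M$ is *$\epsilon$-differentially private*, or *$\epsilon$-private*, if $\Pr(\mathcal M(\mathcal X)\in\mathcal E)\le e^\epsilon\Pr(\mathcal M(\mathcal X')\in\mathcal E)$ for all events $\mathcal E$ and all databases $\mathcal X,\mathcal X'$ that differ by replacing one record.

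Post-processing preserves privacy, and privacy parameters add under composition. Replacing $t$ records changes probabilities by a factor of at most $e^{t\epsilon}$. The following known device (cf. [1]) lets us use approximate sampling.

**Lemma 1.** *Let $\mathcal M$ be $\epsilon$-private with values in a finite set $\mathcal O$, where $\epsilon\le1$, and let $\gamma\in(0,1)$. Suppose that $\mathcal M'$ is within total variation distance $\gamma\epsilon/(4|\mathcal O|)$ of $\mathcal M$ on every database. Then the mechanism that outputs a uniform element of $\mathcal O$ with probability $\gamma$, and otherwise runs $\mathcal M'$, is $2\epsilon$-private.*

*Proof.* The same mixture formed with $\mathcal M$ is $\epsilon$-private and gives every outcome probability at least $\gamma/|\mathcal O|$. Substituting $\mathcal M'$ multiplies each probability by a factor in $[1-\epsilon/4,1+\epsilon/4]$. Finally, $(1+\epsilon/4)/(1-\epsilon/4)\le e^\epsilon$. ∎

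### 3.3 Tools from Geometry and Probability

**T1** (Bronshtein [6]). For $0<h\le q$, the non-empty compact convex subsets of $[0,q]^2$ can be divided into at most $\exp(C\sqrt{q/h})$ classes, each of diameter at most $h$ in the Hausdorff metric.

**T2** (Prékopa [25]). Every marginal of a log-concave function is log-concave.

**T3** (Bernstein's maximal inequality [5, Ch. 2]). Let $\sigma$ have independent centred coordinates, bounded by $\tau$ in absolute value and of variance at most $v$. Let $\mathcal Y$ be a finite set of vectors with $\|y\|_\infty\le2$ and $\|y\|_1\le t$. Then

$$\mathbb E\max_{y\in\mathcal Y}|\langle\sigma,y\rangle|\le C\left(\sqrt{vt\log(2|\mathcal Y|)}+\tau\log(2|\mathcal Y|)\right).$$

**T4.** Let a convex body $\Gamma\subset\mathbb R^m$ contain a known ball of radius $1/4$ and lie in a known ball of radius $r$.

- (a) For $\|\theta\|_2\le1$, the density proportional to $e^{\langle\theta,x\rangle}$ on $\Gamma$ can be sampled to total variation distance $\kappa$ with $\mathrm{poly}(m,r,\log(1/\kappa))$ membership queries and operations [21].
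- (b) Linear optimisation over $\Gamma$ to accuracy $\gamma$, and membership testing that may err only within distance $\gamma$ of $\partial\Gamma$, reduce to each other in time $\mathrm{poly}(m,\log r,\log(1/\gamma))$ [18, Ch. 4]. Here the accuracy is part of the input.

## 4 Problem Statement

**Problem 1.** Given $N$ convex bodies, release once and for all a private estimate of their Euler histogram, or of their counts in all rectangles of cells, with the least possible error.

### 4.1 Evaluation Metrics

We use the four criteria of [13].

- **P1. Utility.** With probability at least $1-\delta$, every released count is within $\alpha$ of its true value.
- **P2. Privacy.** The whole release is $\epsilon$-private. The parameter $\delta$ plays no role in privacy.
- **P3. Consistency.** The histogram satisfies three constraints: (C1) no edge count exceeds the count of an incident face; (C2) no vertex count exceeds the count of an incident edge; (C3) $F-E+V\ge0$ on every $2\times2$ block.
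- **P4. Covertness.** The counts are also non-negative integers.

The constraints in P3 are those enforced in [13]. Corollary 1 treats the stronger requirement that the output be the histogram of an actual database.

### 4.2 Assumptions

- **A1.** Bodies are non-empty compact convex subsets of the area, of diameter at most $B/d$ after scaling. From now on $k=\min(\lceil B/d\rceil,n)$, so both coordinate projections of a body have length at most $k$.
- **A2.** We have $n\ge2$, $0<\epsilon\le1$ and $0<\delta\le1/4$. The number $N$ is public.
- **A3.** Running times count real-arithmetic operations, standard random draws, and tests of whether a body meets an axis-parallel rectangle.

## 5 Algorithms and Analysis

The construction has four parts:

- *Noise* draws a perturbation for one window of side $O(k)$;
- *Cover* privately counts the convex sets that contain each lattice point;
- *Repair* imposes consistency;
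- *Range* answers rectangular queries.

### 5.1 Algorithm: Noise

Call a finite set $S\subset\mathbb Z^2$ *lattice-convex* if $S=\operatorname{conv}(S)\cap\mathbb Z^2$. The lattice points of any bounded convex set form such a set. Fix $q=2^J\ge2$ and $W=\{0,\dots,q-1\}^2$. Let $\mathcal S$ be the family of lattice-convex subsets of $W$, and put

$$K=\operatorname{conv}\{\pm\mathbf 1_S:S\in\mathcal S\}\subset[-1,1]^W.$$

We want noise that hides a shift by any element of $K$. The first step is a covering bound for $\mathcal S$. It needs care, because two very close convex sets can differ in many lattice points.

**Lemma 2.** *For $1\le t\le q^2$ there is a family $\mathcal S_t\subset\mathcal S$ with $\log|\mathcal S_t|\le Cq/\sqrt t$, such that every $S\in\mathcal S$ has $|S\triangle S'|\le4t$ for some $S'\in\mathcal S_t$.*

*Proof.* Call $S$ *full* if it does not lie on a line. We first claim that if $S\subset S''$ are lattice-convex and $S$ is full, then

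$$|S''\setminus S|\le2\left(\operatorname{area}\operatorname{conv}S''-\operatorname{area}\operatorname{conv}S\right). \tag{3}$$

If $S''\ne S$, some vertex of $\operatorname{conv}S''$ is not in $S$. Deleting it leaves a full lattice-convex set that contains $S$ and has a hull of smaller area. Areas of lattice polygons are multiples of $1/2$, so (3) follows by induction.

Set $h=t/(32q)$. Suppose that $S,S'\in\mathcal S$ are full and their hulls are within Hausdorff distance $h$. Then $\operatorname{conv}(S\cup S')$ lies in the $h$-neighbourhood of $\operatorname{conv}S$. By Steiner's formula, its area exceeds that of $\operatorname{conv}S$ by at most $4qh+\pi h^2\le8qh$. Applying (3) to its lattice points gives $|S'\setminus S|\le16qh$. By symmetry, $|S\triangle S'|\le t$. Form $\mathcal S_t$ by choosing one full set for each class of T1 that contains the hull of a full set.

It remains to show that any other $S\in\mathcal S$ becomes a full member of $\mathcal S$ after adding at most three points. If $|S|\le1$, extend it to three corners of a unit square. Otherwise add a point of $W$ that is off the line through $S$ and as close to that line as possible. By minimality, the resulting triangle contains no other new lattice point. Since $t+3\le4t$, the lemma follows. ∎

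We use the two-dimensional Haar basis. For $1\le j\le J$, divide $W$ into dyadic squares with $2^j$ points per side. Each square carries three functions that vanish outside it and equal $\pm1$ inside it: left versus right, top versus bottom, and their product. Let $\Psi_j$ be the set of these functions, and add the constant function $1$ to $\Psi_J$. Together they form an orthogonal basis of $\mathbb R^W$, so

$$z=\sum_\psi\hat z_\psi\,\psi,\qquad \hat z_\psi=4^{-j}\langle z,\psi\rangle\quad(\psi\in\Psi_j).$$

Let $\beta$ be the probability density proportional to $(1-x^2)^{16}$ on $[-1,1]$ and zero elsewhere. It is log-concave and twice continuously differentiable. If $\xi$ has density $\beta$, then

$$\sigma=-\frac{\beta'(\xi)}{\beta(\xi)}=\frac{32\xi}{1-\xi^2}$$

is symmetric, and $\mathbb E\sigma^{16}$ is a finite absolute constant.

**Lemma 3.** *Let $(\sigma_\psi)$ be independent copies of $\sigma$. For every $j$,*

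$$\mathbb E\max_{v\in K}\Big|\sum_{\psi\in\Psi_j}\sigma_\psi\hat v_\psi\Big|\le C\,(q/2^j)^{3/4}.$$

*Proof.* It suffices to take the maximum over $v=\mathbf 1_S$. Put $u=q/2^j$, and let $x(S)$ be the vector of level-$j$ coefficients of $\mathbf 1_S$. It has at most $4u^2$ entries, all in $[-1,1]$. Moreover,

$$\|x(S)-x(S')\|_1\le4^{1-j}|S\triangle S'|,\qquad\|x(S)\|_1\le49u. \tag{4}$$

The first bound holds because each point is in the support of at most four functions of $\Psi_j$. For the second, a non-constant $\psi$ has a non-zero coefficient only if its square has points both inside and outside $S$. The hull of such a square meets the boundary of $\operatorname{conv}S$. That boundary is covered by $4u$ arcs of length at most $2^j$, and each arc meets the hulls of at most four squares. So at most $48u+1$ coefficients are non-zero.

*Truncation.* Let $\tau=u^{1/12}$ and $\sigma'_\psi=\sigma_\psi[|\sigma_\psi|\le\tau]$. These variables are centred and have variance at most $C$. Replacing $\sigma_\psi$ by $\sigma'_\psi$ changes the expected maximum by at most

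$$4u^2\,\tau^{-15}\,\mathbb E\sigma^{16}\le Cu^{3/4}.$$

*Chaining.* We follow Dudley's method [10]. Let $t_i=2^{-i}u$, and let $I\ge0$ be the last index with $t_I\ge u^{2/3}$. For $0\le i\le I$, apply Lemma 2 with parameter $4^jt_i$. Let $x_i(S)$ be the coefficient vector of the set that approximates $S$. By (4),

$$\|x(S)-x_i(S)\|_1\le16t_i,$$

and $x_i$ takes at most $\exp(Cu/\sqrt{t_i})$ values.

Put $x_{-1}=0$. The increments $x_i(S)-x_{i-1}(S)$ have maximum norm at most $2$ and $L_1$ norm at most $49t_i$. They also take at most $\exp(Cu/\sqrt{t_i})$ values. Applying T3 to each increment, and bounding the remainder $x-x_I$ directly, we get

$$\mathbb E\max_S|\langle\sigma',x(S)\rangle|\le C\sum_{i=0}^I\left(u^{1/2}t_i^{1/4}+\frac{\tau u}{\sqrt{t_i}}\right)+16\tau t_I.$$

Both sums are geometric. The first is at most $Cu^{3/4}$. Since $u^{2/3}\le t_I<2u^{2/3}$, the second sum and the last term are at most $C\tau u^{2/3}=Cu^{3/4}$. ∎

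Given a privacy level $0<\eta\le1$, set $a=C_0q^{3/4}/\eta$ and $a_j=2^{-j/2}a$. The absolute constant $C_0\ge1$ is fixed below. Define a log-concave probability density on $\mathbb R^W$ by

$$p(z)\ \propto\ \prod_{j=1}^J\prod_{\psi\in\Psi_j}\beta(\hat z_\psi/a_j).$$

On its support, $\|z\|_\infty\le4\sum_ja_j\le10a$. Bounded additive noise cannot give pure privacy, so we spread $p$ along $K$:

$$p_t(z)=\max_{w\in tK}p(z-w),\qquad M(t)=\int p_t(z)\,dz\qquad(t\ge0).$$

**Lemma 4.** *If $C_0$ is large enough, then $1\le M(t)\le e^{\eta t/2}$ for all $t\ge0$.*

*Proof.* The lower bound holds since $p_t\ge p$. Under $p$, the variables $\hat z_\psi/a_j$ are independent with density $\beta$. Lemma 3 therefore gives

$$\omega:=\int\max_{v\in K}|\langle\nabla p(z),v\rangle|\,dz\le C\sum_j\frac{(q/2^j)^{3/4}}{a_j}=\frac{Cq^{3/4}}{a}\sum_j2^{-j/4}\le\frac\eta2$$

for large $C_0$. The density $p$ has compact support and bounded second derivatives. By Taylor's theorem, $M(h)\le1+\omega h+o(h)$ as $h\downarrow0$.

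The function $(z,t)\mapsto p_t(z)$ is log-concave, because $p$ is log-concave and the cone $\{(w,t):t\ge0,\ w\in tK\}$ is convex. By T2, $\log M$ is concave. As $\log M(0)=0$,

$$\frac{\log M(t)}t\le\limsup_{h\downarrow0}\frac{\log M(h)}h\le\omega. \qquad ∎$$

> **Algorithm 1: Noise.** Draw $(Z,T)\in\mathbb R^W\times[0,\infty)$ with density proportional to $e^{-\eta t}p_t(z)$. Output $Z$.

Replacing $p$ by the indicator of the origin would give the $K$-norm noise of [19].

**Privacy.** Let $f$ be the density of $Z$. For $v\in K$ we have $p_t(z+v)\le p_{t+1}(z)$, because $tK-v\subset(t+1)K$. Integrating against $e^{-\eta t}$ gives

$$f(z+v)\le e^\eta f(z)\qquad\text{for all }z\in\mathbb R^W,\ v\in K. \tag{5}$$

**Utility.** Almost surely $Z\in\operatorname{supp}p+TK$, so $\|Z\|_\infty\le10a+T$. By Lemma 4,

$$\Pr(\|Z\|_\infty>10a+t)\le\Pr(T>t)\le\frac{\int_t^\infty e^{-\eta s/2}\,ds}{\int_0^\infty e^{-\eta s}\,ds}=2e^{-\eta t/2}. \tag{6}$$

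The rate of this tail does not depend on $q$, which is why the logarithm in our final bound is additive.

**Computational Complexity.**

**Lemma 5.** *For $0<\kappa\le1/2$, the noise $Z$ can be sampled to total variation distance $3\kappa$ in time $\mathrm{poly}(q,1/\eta,\log(1/\kappa))$.*

*Proof.* Put $D=q^2$ and $t_*=(2/\eta)\log(2/\kappa)$. By (6), conditioning on $T\le t_*$ costs at most $\kappa$ in total variation. On the support of $p$, the function

$$g(z)=\prod_j\prod_{\psi\in\Psi_j}\left(1-(\hat z_\psi/a_j)^2\right)^{1/D}$$

is a geometric mean of non-negative concave functions, and so is concave. In $\mathbb R^D\times\mathbb R^{16D}\times\mathbb R$, let $\Gamma=\Gamma_1+\Gamma_2$, where

$$\Gamma_1=\{(z,y,0):z\in\operatorname{supp}p,\ \|y\|_\infty\le g(z)\},\qquad\Gamma_2=\{(w,0,t):0\le t\le t_*,\ w\in tK\}.$$

Since $p\propto g^{16D}$, the fibre of $\Gamma$ over $(z,t)$ is a cube of volume proportional to $p_t(z)$. It therefore suffices to sample the density proportional to $e^{-\eta t}$ on $\Gamma$. This body has polynomially bounded radius. Since every $a_j\ge1$, it contains $[-\frac12,\frac12]^{17D}\times[0,1]$.

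The set $\Gamma_1$ has an explicit membership test, so T4(b) lets us optimise over it. Optimising over $\Gamma_2$ amounts to finding a lattice-convex set of maximum weight, which is a standard dynamic program (cf. [12]). Collinear sets are enumerated directly. For polygons, fix the lexicographically first vertex and take the others in angular order. Weight is additive over the fan of half-open triangles, and convexity is a condition on consecutive edges. The problem is thus a longest path in an acyclic graph whose nodes are candidate edges. Hence we can optimise over $\Gamma$. By T4(b), we can test membership in $\Gamma$ with errors only within distance $\gamma$ of its boundary.

The sampler of T4(a) expects exact answers to its queries, of which there are at most a polynomial number $Q$. Run it on $\Gamma+\zeta$, with $\zeta$ uniform in $[-\frac14,\frac14]^{17D+1}$, and subtract $\zeta$ from the result. These translates have common inner and outer balls, so the sampler sees $\zeta$ only through the answers. Once its own randomness is fixed, at most $2^Q$ points can ever be queried.

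The $\gamma$-neighbourhood of $\partial\Gamma$ lies between the dilates of $\Gamma$ by $1\pm2\gamma$ about $(0,0,\frac12)$. Each possible query thus falls within $\gamma$ of $\partial(\Gamma+\zeta)$ with probability at most $\gamma\,2^{\mathrm{poly}}$. A polynomial value of $\log(1/\gamma)$ makes all answers correct except with probability $\kappa$. The sampler's own error contributes the third $\kappa$. ∎

### 5.2 Algorithm: Cover

Suppose that user $r$ holds a lattice-convex set $S_r\subset[-n,n]^2$, both of whose coordinate projections span a length of at most $k+1$. We release $\sum_r\mathbf 1_{S_r}$.

Let $b$ be the least power of two with $b\ge k+1$, and put $q=2b\le4k$. The *windows* are those sets $W_i=bi+W$, $i\in\mathbb Z^2$, whose lower-left quarter meets $[-n,n]^2$. There are at most $9n^2$ windows, and each point lies in at most four.

> **Algorithm 2: Cover.** For each window draw an independent vector $Z_i$ by *Noise* with $\eta=\epsilon/2$, and extend it by zero outside $W_i$. Output $\sum_r\mathbf 1_{S_r}+\sum_iZ_i$.

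**Privacy.** Assign each non-empty $S_r$ to the window whose lower-left quarter contains its coordinatewise minimum. That window contains $S_r$. Consider releasing, for each window, the sum of its assigned indicators plus $Z_i$. Replacing one user causes at most two shifts, each by an element of $K$ in one window. By (5) this release is $2\eta$-private. The output of *Cover* is a function of it, and so is $\epsilon$-private.

**Utility.** Apply (6) with $t=(2/\eta)\log(18n^2/\delta)$ and take a union bound over the windows. With probability at least $1-\delta$, the error at every point is at most

$$4(10a+t)\le C\,\frac{k^{3/4}+\log(n/\delta)}\epsilon. \tag{7}$$

**Computational Complexity.** There are $O(n^2)$ calls to *Noise*.

### 5.3 Algorithm: Repair

When error is measured in the maximum norm, the constraints can be imposed without the linear program of [13].

> **Algorithm 3: Repair.** Given non-negative integer counts $\mathbf H'$, output $H''_i=\max\{H'_j:P_j\subseteq P_i\}$.

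**Privacy.** *Repair* is post-processing.

**Utility.**

**Lemma 6.** *The vector $\mathbf H''$ satisfies P3 and P4, and $\|\mathbf H''-\mathbf H\|_\infty\le\|\mathbf H'-\mathbf H\|_\infty$.*

*Proof.* C1, C2 and P4 are immediate. In a $2\times2$ block, match the four interior edges to distinct incident faces. Then C1 gives $F\ge E$, and C3 follows.

Let $\alpha=\|\mathbf H'-\mathbf H\|_\infty$. True counts satisfy $H_j\le H_i$ whenever $P_j\subseteq P_i$. Hence $H_i-\alpha\le H'_i\le H''_i\le H_i+\alpha$. ∎

**Computational Complexity.** The time is $O(n^2)$.

### 5.4 Algorithm: Range

Evaluating $F-E+V$ on noisy counts accumulates error over the query. We instead express each query by a constant number of private values.

On $[0,n]$ we have $\mathbf 1_{[x,x']}=\mathbf 1_{[x,n]}+\mathbf 1_{[0,x']}-\mathbf 1_{[0,n]}$. Multiply two such identities, intersect with a body, and apply (2). This writes any rectangle count as a signed sum of nine counts for rectangles that contain a corner of the area. By reflection, it suffices to treat

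$$R_v=[v_1,n]\times[v_2,n],\qquad v\in\{0,\dots,n\}^2.$$

For a body $X$, let $\rho(X)$ be its coordinatewise maximum, rounded down. Define

$$U(X)=\rho(X)-\{0,\dots,k\}^2,\qquad U'(X)=U(X)\cap\left(X-[0,\infty)^2\right).$$

Both sets are lattice-convex and are valid inputs to *Cover*.

**Lemma 7.** *With vectors compared coordinatewise,*

$$[X\cap R_v\ne\emptyset]=[v\le\rho(X)]-\mathbf 1_{U(X)}(v)+\mathbf 1_{U'(X)}(v).$$

*Proof.* If $v\not\le\rho(X)$, both sides vanish. If $v\in U(X)$, the identity is the definition of $U'(X)$. In the remaining case the right side is $1$, and by symmetry we may assume $v_1<\rho_1(X)-k$. Every point of $X$ then has first coordinate at least $v_1$, so a highest point of $X$ lies in $R_v$. ∎

The first term counts points, for which we use the standard dyadic method [7]. Pad $\{0,\dots,n\}$ to length $2^{L-1}$, where $L=1+\lceil\log_2(n+1)\rceil$.

> **Algorithm 4: Range.** Put $\epsilon'=\epsilon/12$. For each of the four corners of the area:
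> 1. Run *Cover* at level $\epsilon'$ on the sets $U(X)$, and again on the sets $U'(X)$.
> 2. Count the points $\rho(X)$ in every product of two dyadic intervals, adding independent Laplace noise of scale $\lambda=2L^2/\epsilon'$.
> 3. Tabulate an estimate for every $R_v$ by Lemma 7.

**Privacy.** Each point lies in $L^2$ dyadic rectangles, so step 2 is $\epsilon'$-private [11]. The twelve releases together are $\epsilon$-private.

**Utility.** Each set $\{\rho:\rho\ge v\}$ is a disjoint union of at most $L^2$ dyadic rectangles. A sum of at most $L^2$ independent Laplace variables of scale $\lambda$ exceeds $C\lambda(L\sqrt t+t)$ in absolute value with probability at most $2e^{-t}$ [5, 7]. Take $t=C\log(n/\delta)$, apply a union bound, and add (7). With probability at least $1-\delta$, every rectangle has error at most

$$C\,\frac{k^{3/4}+\log^{5/2}n\,\log(n/\delta)}\epsilon. \tag{8}$$

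**Computational Complexity.** The four tables take $O(n^2)$ space, and a query reads nine entries.

### 5.5 Full Theoretical Analysis

**Theorem 1.** *Under A1–A3 there is an $\epsilon$-differentially private mechanism, running in time $\mathrm{poly}(n,N,1/\epsilon,\log(1/\delta))$, whose output $\mathbf H''$ always satisfies P3 and P4. On every database,*

$$\Pr\left(\|\mathbf H''-\mathbf H\|_\infty\le C\,\frac{k^{3/4}+\log(n/\delta)}\epsilon\right)\ge1-\delta.$$

*Proof.* Each $P_i$ has the form $v+Y$, where $v\in\mathbb Z^2$ and $Y$ is one of

$$\{(0,0)\},\qquad[0,1]\times\{0\},\qquad\{0\}\times[0,1],\qquad[0,1]^2.$$

A body $X$ meets $v+Y$ exactly when $v\in X-Y$. The set $(X-Y)\cap\mathbb Z^2$ is a valid input to *Cover*.

Run *Cover* once for each $Y$, with parameters $\epsilon/8$ and $\delta/8$. Round each count to the nearest integer in $[0,N]$, which adds at most $1/2$ to its error. The result is an $(\epsilon/2)$-private mechanism with values in $\mathcal O=\{0,\dots,N\}^{\mathcal H}$. By (7), it has the stated error except with probability $\delta/2$.

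Since $\log|\mathcal O|$ is polynomial, Lemma 5 implements this mechanism in polynomial time to total variation distance $\delta\epsilon/(32|\mathcal O|)$. Lemma 1 with $\gamma=\delta/4$ then gives an $\epsilon$-private mechanism that fails with probability at most $\delta$. Finally apply *Repair* and Lemma 6. ∎

**Theorem 2.** *Under A1–A3 there is an $\epsilon$-differentially private data structure of size $O(n^2)$, built in polynomial time, that answers any rectangle of cells in constant time. With probability at least $1-\delta$, all its answers have error at most (8).*

*Proof.* Run *Range* with parameters $\epsilon/2$ and $\delta/2$, and round its tables to integers in $[0,N]$. Apply Lemmas 5 and 1 as in the previous proof. ∎

**Corollary 1.** *If running time is unrestricted, an $\epsilon$-private mechanism can output $N$ synthetic bodies satisfying A1 that meet the error bounds of both theorems with probability at least $1-\delta$.*

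*Proof.* Run both mechanisms with parameters $\epsilon/2$ and $\delta/2$. Valid databases have finitely many distinct histograms, and a histogram determines all rectangle counts. Output a database whose counts are within the respective error bounds of both releases, or a fixed database if there is none. With probability at least $1-\delta$ the true database qualifies. The triangle inequality then loses a factor of two. ∎

## 6 Lower Bounds

### 6.1 Grid Size and Confidence

This part is a standard packing argument [19].

**Lemma 8.** *Suppose $N\ge\log(n/\delta)/\epsilon$. If an $\epsilon$-private estimate of $\mathbf H$ satisfies P1 on every database, then $\alpha\ge\log(n/\delta)/(4\epsilon)$.*

*Proof.* Put $t=\lfloor2\alpha\rfloor+1$. We claim that $t\ge\log(n/\delta)/\epsilon$. This is clear if $t>N$.

Otherwise, start with $N$ copies of a small disc in the interior of one face. Moving $t$ of them into another face gives $n^2-1$ further databases. The events that the output is within $\alpha$ of each of these $n^2$ histograms are disjoint. Evaluating them on the starting database gives

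$$\delta\ge(n^2-1)(1-\delta)e^{-\epsilon t}\ge ne^{-\epsilon t},$$

which proves the claim. In particular $t>2$, so $2\alpha\ge t-1\ge t/2$. ∎

### 6.2 Body Diameter

**Lemma 9.** *There is an absolute constant $k_0$ with the following property. If $k\ge k_0$, $N\ge k^2/\epsilon$, and an $\epsilon$-private estimate of $\mathbf H$ satisfies P1 on every database, then $\alpha\ge ck^{3/4}/\epsilon$.*

*Proof.* In this proof put $\ell=\lfloor\sqrt{k/18}\rfloor\ge2$, $q=9\ell^2\le k/2$ and $s=\lceil1/\epsilon\rceil$.

*Step 1: polygons with independent sides.* The points $w_i=(\ell i,2i^2)$, $0\le i\le2\ell$, lie on a parabola. For $0\le j<\ell$, let $\Delta_j$ be the triangle $w_{2j}w_{2j+1}w_{2j+2}$ with its closed side $w_{2j}w_{2j+2}$ removed. For $I\subset\{0,\dots,\ell-1\}$, let $X_I$ be the convex hull of all even-indexed points together with the points $w_{2j+1}$, $j\in I$.

Then $X_I$ is the disjoint union of $X_\emptyset$ and the triangles $\Delta_j$, $j\in I$. Its diameter is at most $\sqrt{68}\,\ell^2<q\le k-1<B/d$. Its translates by $t\in\{1,\dots,q\}^2$ lie in $[1,2q-1]^2$. Since $2q\le n$, they are valid bodies.

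The removed side of $\Delta_j$ has slope $\theta_j=(8j+4)/\ell$ and passes at height $2$ above $w_{2j+1}$. Thus

$$|x|\le\ell,\quad|y-\theta_jx|\le2\qquad\text{for }(x,y)\in\Delta_j-w_{2j+1}. \tag{9}$$

The vertical sections of $\Delta_j$ are half-open intervals of length at most $2$. They have length at least $1$ within horizontal distance $\ell/2$ of $w_{2j+1}$. So $\Delta_j$ contains between $\ell$ and $4\ell$ lattice points.

*Step 2: a linear family of databases.* Let $\Phi$ map a histogram to a vector indexed by $(\mathbb Z/q\mathbb Z)^2$, by summing the vertex counts in $[1,2q-1]^2$ over each residue class. Each sum has at most four terms, so

$$\|\Phi z\|_2\le4q\|z\|_\infty. \tag{10}$$

Let $G$ be the matrix whose column $(t,j)$ is the indicator of the lattice points of $t+\Delta_j$, reduced modulo $q$. Reduction is injective on each triangle, so the columns have Euclidean norm at most $2\sqrt\ell$.

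Given integers $x_{t,j}\in\{0,\dots,s\}$, form a database as follows. For each $t$ and each $1\le i\le s$, include the body $t+X_I$ with $I=\{j:x_{t,j}\ge i\}$. This uses $sq^2\le N$ records, and we fix the others. The resulting histogram satisfies

$$\Phi\mathbf H=h_0+Gx,$$

where $h_0$ does not depend on $x$.

*Step 3: $G$ has many large singular values.* The matrix $GG^\top$ is a convolution operator on $(\mathbb Z/q\mathbb Z)^2$. Its eigenvalues, indexed by $(\mu,\nu)$ modulo $q$, are

$$\sum_{j=0}^{\ell-1}\Big|\sum_{(x,y)\in\Delta_j\cap\mathbb Z^2}e^{2\pi\mathrm i(\nu y-\mu x)/q}\Big|^2.$$

Take integers $1\le\nu\le q/36$ and $0\le\mu\le8\nu$. Some $j$ has $|\mu/\nu-\theta_j|\le4/\ell$. By (9), $|\nu y-\mu x|\le6\nu$ on $\Delta_j-w_{2j+1}$. All phases in the $j$th inner sum are therefore within $\pi/3$ of a common value, and that sum has modulus at least $\ell/2$.

There are $m\ge cq^2$ such pairs $(\mu,\nu)$, so at least $m$ eigenvalues are at least $\ell^2/4$. Let the rows of $\Pi$ be $m$ orthonormal real eigenvectors with such eigenvalues, and put $U=\Pi G$. Then $\det(UU^\top)\ge(\ell^2/4)^m$, and the columns of $U$ have norm at most $2\sqrt\ell$.

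*Step 4: volume.* Let $\mathcal Z=U[0,s]^{q^2\ell}\subset\mathbb R^m$. The volume of this zonotope is $s^m\sum_A|\det U_A|$, where $A$ ranges over sets of $m$ columns [26]. By Hadamard's inequality and the Cauchy–Binet formula,

$$\operatorname{vol}\mathcal Z\ge s^m\,\frac{\sum_A(\det U_A)^2}{(2\sqrt\ell)^m}=s^m\,\frac{\det(UU^\top)}{(2\sqrt\ell)^m}\ge\left(\frac{s\ell^{3/2}}8\right)^m. \tag{11}$$

Let $\mathcal Z_0=U\{0,\dots,s\}^{q^2\ell}$. Every point of $\mathcal Z$ equals $Ux$ for some $x\in[0,s]^{q^2\ell}$ with at most $m$ non-integer coordinates: take a vertex of its preimage in the cube. Round these coordinates to adjacent integers, independently and without bias. The expected squared displacement of $Ux$ is at most $m\cdot\frac14\cdot4\ell$. So every point of $\mathcal Z$ is within distance $\sqrt{m\ell}$ of $\mathcal Z_0$.

*Step 5: packing.* Choose a maximal set $\mathcal P\subset\mathcal Z_0$ whose pairwise distances exceed $8q\alpha$. Let $\widetilde{\mathbf H}$ be the private estimate. On the database for $x$, (10) shows that $\Pi(\Phi\widetilde{\mathbf H}-h_0)$ is within $4q\alpha$ of $Ux$ with probability at least $3/4$.

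The balls of this radius around $\mathcal P$ are disjoint, and any two of our databases differ in at most $sq^2$ records. Privacy gives $\frac34|\mathcal P|e^{-\epsilon sq^2}\le1$. Since $\epsilon s\le2$, we get $|\mathcal P|\le e^{3q^2}$.

By maximality, the balls of radius $8q\alpha+\sqrt{m\ell}$ around $\mathcal P$ cover $\mathcal Z$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Comparing with (11), and using $m\ge cq^2$,

$$\frac{s\ell^{3/2}}8\le e^{3q^2/m}\sqrt{\frac{2\pi e}m}\left(8q\alpha+\sqrt{m\ell}\right)\le C\left(\alpha+\sqrt\ell\right).$$

If $k_0$ is large enough, $C\sqrt\ell$ is at most half of the left side. Hence $\alpha\ge cs\ell^{3/2}\ge ck^{3/4}/\epsilon$. ∎

### 6.3 Optimality

**Theorem 3.** *Assume A1, A2 and $N\ge(k^2+\log(n/\delta))/\epsilon$. Suppose that an $\epsilon$-differentially private mechanism estimates the Euler histogram of every database to maximum error $\alpha$, with probability at least $1-\delta$. Then*

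$$\alpha\ge c\,\frac{k^{3/4}+\log(n/\delta)}\epsilon.$$

*The same holds for a mechanism that estimates the counts of all rectangles of cells.*

*Proof.* For $k\ge k_0$, average the bounds of Lemmas 8 and 9. For $k<k_0$, Lemma 8 alone suffices.

For the last statement, invert the formula $F-E+V$. An edge count is the sum of its two face counts minus the count of their union. A vertex count is the count of its $2\times2$ block, plus the four face counts, minus the counts of the four two-cell rectangles in the block. Thus error $\alpha$ on rectangles gives error at most $9\alpha$ on the histogram. ∎

## 7 Concluding Remarks

Theorems 1 and 3 determine the error of a private Euler histogram of convex bodies up to an absolute constant. Relative to (1), the exponent of the diameter falls from $2$ to $3/4$, and the logarithm becomes additive. Consistency, integrality and polynomial running time cost at most a constant factor in error.

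The results are asymptotic. We have not optimised constants or run experiments, and the sampler of Lemma 5 is far slower than adding Laplace noise. A practical sampler would be valuable, as would an efficient version of Corollary 1.

For rectangles, the upper and lower bounds match when $k^{3/4}\ge\log^{5/2}n\,\log(n/\delta)$. We do not claim that the polylogarithmic term is optimal. We also leave open the optimal error for databases smaller than Theorem 3 requires.
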